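# Finite-sample posterior bounds and exact posterior scales for the horseshoe isotonic probability vector prior

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies Bayesian isotonic regression of a binary outcome when the increments of the probability curve are normalized half-horseshoe weights. Boonstra, Owen and Kang argued that this prior avoids numerical underflow, through a limit theorem that places each weight between two powers of the hyperparameter $c$ when the number of categories $K$ is fixed. We prove a finite-sample bound that holds for every sample size $n$, every $K$, every $c\le 1$ and every dataset. A weight falls below $\varepsilon/R$ with posterior probability at most a universal constant times $\varepsilon\log^2(e/\varepsilon)$, where $R=\{1+n/(K+1)\}/c+n(K+1)\log(K+1)$. The dependence on $\varepsilon$ is optimal, and $R$ is optimal up to a factor $\log(K+1)$. We also bound the weights from above and show that this second bound must deteriorate exponentially in $K$. Finally, we find the exact posterior order of each weight under a fixed true curve. It depends on whether the zero or the positive increments form the majority, and a tie produces a random exponent with a beta distribution. This determines when the large-sample part of the earlier theorem holds and when it fails.

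keywords: Dirichlet; horseshoe; monotone; numerical underflow; posterior anti-concentration

## 1 Introduction

Isotonic regression estimates a curve under the sole assumption that it is monotone. It suits dose-toxicity studies, where risk is known to rise with dose but the shape of the rise is unknown.

Bayesian versions include piecewise linear models (Neelon & Dunson, 2004) and projected Gaussian processes (Lin & Dunson, 2014). For Gaussian outcomes, Okano et al. (2022) put half-horseshoe priors on first differences and prove tail robustness and a Kullback–Leibler risk bound. Kim & Mak (2026) obtain contraction rates for a monotone basis expansion with spike-and-slab priors. Those results concern estimation of the curve, and do not address underflow.

For binary outcomes, a construction going back to Ramsey (1972) gives the increments a Dirichlet prior, which amounts to normalizing independent gamma weights. Gamma variables with a small shape parameter are often too small to represent in floating point (Liu et al., 2013). Boonstra, Owen & Kang (2020), hereafter BOK, therefore replaced them with a one-sided regularized horseshoe (Carvalho et al., 2010; Piironen & Vehtari, 2017). Their Theorem 2 states that, for fixed $K$ and any $\kappa,\upsilon\in(0,1)$, each weight $\alpha_j$ satisfies

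$$\Pr(c^{1/\kappa}<\alpha_j\le c^{\upsilon}\mid Y,X)\to1 \tag{1}$$

in two regimes: (a) $n$ fixed and $c\to0$; and (b) $c=(Mn)^{-1/\upsilon}$ and $n\to\infty$. To our knowledge this is the only posterior underflow guarantee for the prior. It has no rate, and it does not cover a given $c$ or a growing $K$.

The objectives of this paper are (i) to replace (1) by inequalities that hold for all $n$, $K$ and datasets; (ii) to show that these inequalities are essentially unimprovable; and (iii) to find the exact posterior scale of the weights under a fixed true curve. The last result shows that (1) holds in regime (b) only for a restricted range of $(\kappa,\upsilon)$, which we identify.

Our proofs borrow two devices from posterior computation: latent allocation counts, as in Gelfand & Kuo (1991), and the latent gamma variable for normalized random measures (James et al., 2009). The majority rule in (iii) is related to conflict resolution in heavy-tailed Bayesian models (Andrade & O'Hagan, 2006; O'Hagan & Pericchi, 2012; Desgagné, 2015). Here the conflict is between two groups of increments, and it concerns a scale that the likelihood does not identify.

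Section 2 gives the model and the finite-sample bounds. Section 3 evaluates them, first on worst-case datasets and then under a fixed data-generating mechanism. Section 4 is a discussion, and the proofs are in the Appendix.

## 2 Methods

We first fix notation. The letters $a$ and $C$ denote positive universal constants that may change between occurrences. We write $f\lesssim g$ if $f\le Cg$, and $f\asymp g$ if $f\lesssim g\lesssim f$. Prior probability and expectation are $P$ and $E$; their posterior versions are $\Pi$ and $E_\Pi$. Let $\psi_k$ be the distribution function of a product of $k$ independent uniform variables on $(0,1)$. Thus $\psi_k(u)=1$ for $u\ge1$, and for $0<u\le1$,

$$\psi_1(u)=u,\qquad \psi_2(u)=u\log(e/u),\qquad \psi_3(u)\asymp u\log^2(e/u).$$

The data are $n\ge1$ pairs $(X_i,Y_i)\in\{1,\dots,K\}\times\{0,1\}$. Category $k$ contains $n_k$ observations, of which $m_k$ are successes. Put $d=K+1$. Given positive weights $\alpha_1,\dots,\alpha_d$, let

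$$S=\sum_{j=1}^d\alpha_j,\qquad p_j=\frac{\alpha_j}{S},\qquad \xi_k=\sum_{j\le k}p_j,\qquad L=\prod_{k=1}^K\xi_k^{m_k}(1-\xi_k)^{n_k-m_k}.$$

Here $\xi_k$ is the outcome probability in category $k$, the $p_j$ are the increments, and $L$ is the likelihood.

### 2.1 Horseshoe isotonic probability vector distribution

**Definition 1** (BOK). Let $\tau,\lambda_1,\dots,\lambda_d$ be independent standard half-Cauchy variables. Under the horseshoe isotonic probability vector (HSIPV) prior with parameter $c$, the weights are conditionally independent and half-normal:

$$[\alpha_j\mid\tau,\lambda_j]\sim \mathrm N^+\left(0,\frac{c^2\tau^2\lambda_j^2}{1+c^2\tau^2\lambda_j^2}\right).$$

Throughout, $0<c\le1$ and

$$\ell=d\log d,\qquad A=n\ell,\qquad R=\frac1c+\frac{n}{cd}+A .$$

**Theorem 1.** *Under the HSIPV prior, the following hold for all $K\ge1$, $n\ge1$ and $0<c\le1$, every dataset, every $j\le d$ and every $x>0$.*

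a. $\Pi(\alpha_j\le x)\le C\,\psi_3(Rx)$.

b. $\Pi(\max_j\alpha_j>x)\le\Pi(S>x)\le C\,\psi_3(cA/x)+C^d\,\psi_3(cA)$.

In words, no dataset can push a weight far below $1/R$, and $R$ is polynomial in $n$, $K$ and $1/c$. The model need not be correctly specified. Theorem 1 yields a version of (1) that is uniform over datasets, simultaneous in $j$, and valid when $n$ and $K$ grow.

**Corollary 1.** *Let $\kappa,\upsilon\in(0,1)$ and $\theta^*=\min(1/\kappa-1,\,1-\upsilon)$. Suppose that $c\to0$, $K=o\{\log(1/c)\}$ and $n=O(c^{-\theta})$ for some $\theta<\theta^*$. Then*

$$\inf_{\text{datasets}}\Pi\left(c^{1/\kappa}<\alpha_j\le c^\upsilon\text{ for all }j\le d\right)\to1 .$$

Regime (a) of BOK is the case of fixed $n$ and $K$.

### 2.2 Horseshoe versus gamma weights

For comparison, let the weights be independent $\mathrm{Gamma}(s,1)$ variables. It is classical that $S$ is then independent of $p$, so $S$ remains $\mathrm{Gamma}(ds,1)$ after any data are observed. If $ds\le1$, every dataset therefore gives

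$$\Pi(\max_j\alpha_j\le x)\ge e^{-x}x^{ds}.$$

The gamma hyperparameter controls the exponent of the lower tail. By Theorem 1a, the horseshoe hyperparameter, the sample size and the number of categories only rescale a tail bound whose exponent is one, up to logarithms.

## 3 Evaluation of the bounds

### 3.1 Fixed-data evaluation

The next result exhibits datasets on which the terms in Theorem 1 are needed.

**Theorem 2.** *Let $K\ge2$, $n\ge4$ and $0<c\le1$.*

a. *For some dataset and some $j$, $\Pi(\alpha_j\le CR^{-1}\log d)\ge a$. Also, for each $x>0$, some dataset has $\Pi(\alpha_1\le x)\ge a\,\psi_3(x/c)$.*

b. *If $cA\le1$, some dataset has $\Pi(\alpha_1\ge cA/2)\ge a$.*

c. *If $n=Kd^4$, some dataset has $\Pi(S\le y)\le C(y+e^{-ad}/c)$ for all $y>0$.*

Part a shows that $R$ is optimal up to a factor $\log d$. When $n\le d$ and $cA\le1$, we have $R\asymp1/c$, and Theorem 1a is then attained up to a constant at every $x$. Part b shows that the upper scale $cA$ is optimal up to a constant. Taking $K$ fixed and $n\asymp c^{-\theta}$ with $\theta^*<\theta<1$, parts a and b show that $\theta^*$ cannot be increased in Corollary 1.

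In part c, take $c=e^{-ad/2}$ with the same $a$, and let $d\to\infty$. Then $cA$ tends to zero exponentially fast, but $S$ stays bounded away from zero in posterior probability. Hence $C^d$ in Theorem 1b cannot be replaced by $e^{o(d)}$. Nor can the condition on $K$ in Corollary 1 be weakened to $K=O\{\log(1/c)\}$.

### 3.2 Varying-data evaluation

Now fix $K$ and let the pairs $(X_i,Y_i)$ be independent and identically distributed. Assume that every category has positive probability and that the true curve is *interior*, meaning $0<\xi_{01}\le\dots\le\xi_{0K}<1$. Write $p_{01},\dots,p_{0d}$ for its increments, and set

$$\mathcal J=\{j:p_{0j}>0\},\qquad \mathcal Z=\{j:p_{0j}=0\},\qquad r=|\mathcal J|,\qquad z=|\mathcal Z|.$$

Note that $1,d\in\mathcal J$. For a positive quantity $Q$, write $Q\asymp_\Pi y_n$ if $\Pi(M_n^{-1}\le Q/y_n\le M_n)\to1$ in probability for every $M_n\to\infty$.

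**Theorem 3.** *Let $n\to\infty$ and $nc\to0$. Then $\alpha_j/S\asymp_\Pi1$ for $j\in\mathcal J$, and $\alpha_j/S\asymp_\Pi n^{-1/2}$ for $j\in\mathcal Z$. Moreover:*

a. *If $z<r$, then $S\asymp_\Pi c$.*

b. *If $z>r$, then $S\asymp_\Pi c\sqrt n$.*

c. *If $z=r$, the posterior law of $\log(S/c)/\log\sqrt n$ converges weakly to $\mathrm{Beta}(1,z+1)$, in probability.*

In words, the data separate the two groups of weights by a factor $\sqrt n$, and the prior holds the larger group at scale $c$. Table 1 of BOK has $K=1$ and an observed success rate of one half, corresponding to part a. Its horseshoe posterior medians all lie between $0.6c$ and $0.8c$.

Regime (b) of BOK satisfies $nc\to0$, so Theorem 3 gives the actual limit of the probability in (1).

**Corollary 2.** *Let $c=(Mn)^{-1/\upsilon}$, $\rho_+=2(1-\upsilon)/\upsilon$ and $\rho_-=2(1-\kappa)/(\kappa\upsilon)$. If $\rho_+\ne1$ and $\rho_-\ne1$, then $\Pi(c^{1/\kappa}<\alpha_j\le c^\upsilon)$ converges in probability to the following limit.*

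| | $z<r$ | $z=r$ | $z>r$ |
|---|---|---|---|
| $j\in\mathcal J$ | $1$ | $1-\max(1-\rho_+,0)^{z+1}$ | $I(\rho_+>1)$ |
| $j\in\mathcal Z$ | $I(\rho_->1)$ | $\min(\rho_-,1)^{z+1}$ | $1$ |

*In this regime, (1) holds for all $K$, all $j$ and all interior curves if and only if $\upsilon<2/3$ and $\kappa<2/(2+\upsilon)$.*

For example, if $K=2$, $\xi_{01}=\xi_{02}=1/2$ and $\kappa=\upsilon=0.9$, the probability in (1) tends to zero for $j=2$. Theorem 2b of BOK therefore needs a restriction. Its proof takes limits in the likelihood with the other weights held fixed, whereas those weights also shrink with $c$.

## 4 Discussion

Theorem 1 supports the practical conclusion of BOK in a stronger form: protection against underflow holds in finite samples, for any number of categories and any data. Its proof uses only that $L$ is a homogeneous polynomial of degree $n$ in $p$ with non-negative coefficients. It thus also covers multinomial data, interval-censored data and mixtures with known components.

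Some questions remain. We have not computed the universal constants, and a factor $\log d$ separates Theorems 1a and 2a. Theorem 3 requires fixed $K$ and an interior curve. All of the results concern the exact posterior, and they do not bound the running time of a sampler.

## Appendix

### A.1 Lemmas for Theorem 1

Each $\psi_k$ is concave and non-decreasing with $\psi_k(0)=0$. It is therefore subadditive, and $\psi_k(tu)\le t\psi_k(u)$ for $t\ge1$. Also $\psi_2(uv)\le\psi_2(u)\psi_2(v)$ for $u,v\le1$. For a positive variable $Q$, conditioning on an independent product of $k$ uniforms gives

$$\Pr(Q\le y)\lesssim\psi_i(by)\text{ for all }y\quad\Longrightarrow\quad \mathbb E\,\psi_k(x/Q)\lesssim\psi_{i+k}(bx). \tag{2}$$

Call $Q$ *$w$-regular on $(0,y_0]$* if its density there is the product of $w$, a non-decreasing function, and a factor lying between two positive universal constants. For non-increasing $\phi\ge0$, Chebyshev's association inequality then gives

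$$\mathbb E\{\phi(Q)\mid Q\le y_0\}\lesssim\int_0^{y_0}\phi w\Big/\int_0^{y_0}w. \tag{3}$$

We use two special cases repeatedly:

$$w(y)=1:\qquad \Pr\{Q\le\min(y,y_0)\}\lesssim (y/y_0)\Pr(Q\le y_0); \tag{4}$$

$$w(y)=y^{1/2}:\qquad \mathbb E(1/Q)\lesssim1/y_0. \tag{5}$$

Put $\sigma=c\tau$, with prior density $\pi_c(\sigma)=2c/\{\pi(c^2+\sigma^2)\}$. Put $W_j=1/\lambda_j$, which is again standard half-Cauchy. With independent standard half-normal $Z_j$, we have

$$\alpha_j=\sigma\beta_j,\qquad \beta_j=\frac{Z_j}{(\sigma^2+W_j^2)^{1/2}},\qquad T=\sum_j\beta_j,\qquad S=\sigma T.$$

We omit $j$ for a generic coordinate. With $\omega=(2/\pi)^{3/2}$, the density of $\beta$ given $\sigma\ge0$ is

$$g_\sigma(b)=\omega e^{-\sigma^2b^2/2}\int_0^\infty\frac{(\sigma^2+w^2)^{1/2}e^{-w^2b^2/2}}{1+w^2}\,dw. \tag{6}$$

The half-horseshoe density is $g_0(b)=(\omega/2)e^{b^2/2}\mathrm E_1(b^2/2)$, where $\mathrm E_1$ is the exponential integral (Carvalho et al., 2010). It is decreasing, with $g_0(b)\sim\omega\log(1/b)$ at zero and $g_0(b)\sim\omega b^{-2}$ at infinity. Hence $g_0(b)\asymp\log(1+b^{-2})$ and $\int_0^bg_0\asymp\psi_2(b)$.

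Finally, let $\bar\sigma=\min(\sigma,1)$ and $\gamma_j=\alpha_j/\bar\sigma$. The likelihood is the same function of $\alpha$, of $\beta$ and of $\gamma$.

**Lemma 1.** *The following hold uniformly in $\sigma$.*

a. *The function $H_\sigma(x)=P(\alpha\le x\mid\sigma)$ satisfies $H_\sigma(\varepsilon y)\lesssim\psi_2(\varepsilon)H_\sigma(y)$ for $\varepsilon\le1$ and $y\le\bar\sigma$.*

b. *The density of $\gamma$ given $\sigma$ is at most $Cg_0$. In particular, $P(\gamma\le x\mid\sigma)\lesssim\psi_2(x)$ and $P(\gamma>t\mid\sigma)\lesssim1/t$. For $\sigma\le1$,*
$$1\le e^{\sigma^2b^2/2}g_\sigma(b)/g_0(b)\le1+C\sigma(1+b).$$

c. *The function $e_\sigma(b)=-b\,\partial_b\log\{e^{\sigma^2b^2/2}g_\sigma(b)\}$ is at most $\min\{2,\omega/g_0(b)\}$.*

*Proof.* a. For $x\le1$,
$$H_\sigma(x)\asymp E\,\psi_1(x+xW/\sigma)\asymp x+\psi_2(x/\sigma).$$
Now use $\varepsilon\le\psi_2(\varepsilon)$ and the submultiplicativity of $\psi_2$.

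b. In (6), use $w\le(\sigma^2+w^2)^{1/2}\le w+\sigma$. The ratio bound follows from $g_0(b)\gtrsim(1+b)^{-2}$ and $\int e^{-w^2b^2/2}(1+w^2)^{-1}dw\lesssim(1+b)^{-1}$. It implies $g_\sigma\lesssim g_0$ for $\sigma\le1$. For $\sigma>1$, the same inequality bounds the density of $\gamma=\alpha$ by
$$e^{-x^2/2}\{1+\sigma^{-1}g_0(x/\sigma)\}\lesssim e^{-x^2/2}\{1+\log(1+x^{-2})\}\lesssim g_0(x).$$

c. The quantity $e_\sigma(b)$ is the mean of $b^2w^2$ under the normalized integrand in (6). Since $(\sigma^2+w^2)^{1/2}/w$ is non-increasing in $w$, we have $e_\sigma\le e_0$. Removing the decreasing factor $(1+w^2)^{-1}$ leaves a Rayleigh law, so $e_0\le2$. Using $w^3/(1+w^2)\le w$ in the numerator gives $e_0\le\omega/g_0$. ∎

**Lemma 2.** *Let $q_N(\sigma,v)=E\{(v\beta)^Ne^{-v\beta}\mid\sigma\}$. There is a universal $a_0>0$ such that, for all integers $N\ge1$:*

a. *$1/2\le q_0(\sigma,v)^d\le1$ whenever $v\le a_0/\ell$.*

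b. *For each $u>0$, $\sigma^{-1/2}q_N(\sigma,\sigma u)$ is non-decreasing on $0<\sigma\le a_0/(1+u)$.*

c. *On $0<v\le a_0$, both $q_N(0,v)$ and $q_N(0,v)/q_1(0,v)$ are non-decreasing, and $q_1(0,v)\asymp\psi_2(v)$.*

*Proof.* Both $1-q_0$ and $q_1$ are at most $E\psi_1(vZ/W)\lesssim\psi_2(v)$. Since $\sup_{d\ge2}d\,\psi_2(a_0/\ell)\to0$ as $a_0\to0$, part a follows.

Consider a ray $(\sigma,v)=t(\sigma_1,v_1)$ and substitute $W=tW'$. Then $v\beta$, as a function of $(Z,W')$, does not involve $t$. The variable $W'$ has density $(2/\pi)t/(1+t^2w'^2)$. Differentiating gives

$$t\,\partial_t\log q_N=1-2E_N\{W^2/(1+W^2)\}, \tag{7}$$

where $E_N$ refers to the law of $(\beta,W)$ given $\sigma$, tilted by $\beta^Ne^{-v\beta}$.

Under this law, $\beta$ increases stochastically with $N$. By (6), the law of $W$ given $\beta=b$ does not involve $N$ and decreases stochastically with $b$. Thus (7) is non-decreasing in $N$.

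For $N=1$, we have
$$E\left\{\beta e^{-v\beta}\frac{W^2}{1+W^2}\,\Big|\,\sigma\right\}\le E\frac{ZW}{1+W^2}\le\frac12,\qquad E(\beta e^{-v\beta}\mid\sigma)\gtrsim\log\frac1{\sigma+v}.$$
The second bound comes from the event $\sigma+v\le W\le1$, on which $\beta\ge Z/(\sqrt2W)$ and $v\beta\le Z$. It also supplies the lower bound on $q_1$ in part c. For small $a_0$, (7) is therefore at least $1/2$ whenever $\sigma+v\le a_0$. The rays through $(1,u)$ and $(0,1)$ give parts b and c. ∎

### A.2 Proof of Theorem 1a

Both $S\xi_k$ and $S(1-\xi_k)$ are sums of weights. Hence
$$L=S^{-n}\sum_{\boldsymbol N}b_{\boldsymbol N}\prod_j\alpha_j^{N_j},\qquad b_{\boldsymbol N}\ge0,\qquad \sum_jN_j=n.$$
Since $(n-1)!\,S^{-n}=\int_0^\infty u^{n-1}e^{-uS}du$, the posterior is a marginal of the law of $(\sigma,\alpha,\boldsymbol N,U)$ with density proportional to

$$\text{prior}(\sigma,\alpha)\;b_{\boldsymbol N}\,U^{-1}\prod_j(U\alpha_j)^{N_j}e^{-U\alpha_j}. \tag{8}$$

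We also write $\Pi$ for this law. Under it, $G=US$ is $\mathrm{Gamma}(n,1)$ and independent of $(\sigma,\alpha)$. Moreover, $\Pi(n\le G\le2n)\ge a$.

*Step 1: reduction to $\sigma$ and $S$.* Given $(\sigma,\boldsymbol N,U)$, the law of $\alpha_j$ is proportional to $y^{N_j}e^{-Uy}H_\sigma(dy)$. It is stochastically smallest when $N_j=0$. With $y_0=(1+1/\sigma+U)^{-1}$, Lemma 1a gives
$$\Pi(\alpha_j\le x\mid\sigma,\boldsymbol N,U)\le\min\{1,\,eH_\sigma(x)/H_\sigma(y_0)\}\lesssim\psi_2(x/y_0).$$
Subadditivity, followed by Jensen's inequality in $G$, yields

$$\Pi(\alpha_j\le x)\lesssim\psi_2(x)+E_\Pi\psi_2(x/\sigma)+E_\Pi\psi_2(nx/S). \tag{9}$$

*Step 2: conditioning on the latent variables.* Given $(\boldsymbol N,U)$, the density of $\sigma$ is proportional to $\pi_c(\sigma)\prod_jq_{N_j}(\sigma,\sigma U)$. At least one $N_j$ is positive. By Lemma 2a and 2b, $\sigma$ is therefore $y^{1/2}$-regular on $(0,y_0]$ with $y_0=\min[c,\,a_0/\{(1+U)\ell\}]$. By (5),

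$$E_\Pi(1/\sigma\mid U)\lesssim1/c+(1+U)\ell. \tag{10}$$

On $\{S\le1,\ n\le G\le2n\}$ we have $U\ge n$ and $T\le2n/(U\sigma)$. By the independence of $G$ and (10),

$$E_\Pi(T;\,S\le1)\lesssim E_\Pi\{n/(U\sigma);\,U\ge n\}\lesssim1/c+A. \tag{11}$$

On $\{S>1,\ G\le2n\}$ we have $U\le2n$. In the same way,

$$\Pi(\sigma\le y,\,S>1)\lesssim\Pi(\sigma\le y,\,U\le2n)\lesssim y(1/c+A). \tag{12}$$

*Step 3: the lower tail of $\sigma$.* Given only $\beta$, the posterior density of $\sigma$ is proportional to $\pi_c(\sigma)\prod_jg_\sigma(\beta_j)$. By (6), this is $\pi_c(\sigma)\exp(-\sigma^2\sum_j\beta_j^2/2)$ times a non-decreasing function. So $\sigma$ is $1$-regular on $(0,y_0]$ for every $y_0\le\min(c,1/T)$. For $y\le c$, (4) gives
$$\Pi(\sigma\le y,\,S\le1\mid\beta)\lesssim y(1/c+T)\,\Pi(S\le1\mid\beta).$$
Taking expectations and using (11) and (12),

$$\Pi(\sigma\le y)\lesssim y(1/c+A). \tag{13}$$

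For $y>c$ this bound is trivial.

*Step 4: the lower tail of $S$.* Given $(\sigma,p)$, the posterior density of $T$ is proportional to $t^{d-1}\prod_jg_\sigma(tp_j)$. If $t\le a_1^2d$, at most $a_1d$ indices have $tp_j>a_1$. For a small universal $a_1$, Lemma 1c then gives
$$\sum_je_\sigma(tp_j)\le d\{2a_1+\omega/g_0(a_1)\}\le d/4.$$
We have $d-1-d/4\ge1/2$. For $t\le1/\sigma$, the factor $\exp(-\sigma^2t^2\sum_jp_j^2/2)$ lies in $[e^{-1/2},1]$. Thus $T$ is $y^{1/2}$-regular on $(0,\min(a_1^2d,1/\sigma)]$, and (5) gives

$$E_\Pi(1/T\mid\sigma)\lesssim1/d+\sigma,\qquad E_\Pi(1/S\mid\sigma)\lesssim1+1/(\sigma d). \tag{14}$$

Let $c'=\min(c,1/d)$ and $y\le1$. By Markov's inequality and (14),
$$\Pi(S\le y,\,\sigma>c')\lesssim y\{1+1/(c'd)\}.$$
For the remaining event, apply the regularity from Step 3 with $y_0=\min(c',1/T)$:
$$\Pi(S\le y,\,\sigma\le c'\mid\beta)\lesssim\frac yT\left(\frac1{c'}+T\right)\Pi(\sigma\le c'\mid\beta).$$
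By (14), $E_\Pi(1/T;\sigma\le c')\lesssim1/d$. Combining the two events gives

$$\Pi(S\le y)\lesssim y\{1+1/(cd)\}, \tag{15}$$

which is trivial for $y>1$.

Finally, apply (2) to (13) and (15) and substitute in (9). Each of $1$, $1/c+A$ and $n+n/(cd)$ is at most $R$, so every term in (9) is at most $C\psi_3(Rx)$. ∎

### A.3 Proof of Theorem 1b and Corollary 1

Let $\Pi_0$ be the law under which $\tau$ is standard half-Cauchy and, independently, $\beta$ has density proportional to $L\prod_jg_0(\beta_j)$. We retain the definitions $\sigma=c\tau$ and $\alpha=\sigma\beta$.

Augment $\Pi_0$ as in (8), with $(\beta,V)$ in place of $(\alpha,U)$. Given $\boldsymbol N$, the density of $V$ is proportional to $v^{-1}\prod_jq_{N_j}(0,v)$. By Lemma 2a and 2c, $V$ is $\log(e/v)$-regular on $(0,v_0]$, where $v_0=a_0/\ell$. For $\varepsilon\le1$, (3) gives
$$\Pi_0(V\le\varepsilon v_0)\lesssim\psi_2(\varepsilon v_0)/\psi_2(v_0)\le\psi_2(\varepsilon).$$
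The variable $VT$ is $\mathrm{Gamma}(n,1)$ and independent of $T$. Hence $\Pi_0(T\ge t)\lesssim\Pi_0(V\le2n/t)\lesssim\psi_2(A/t)$. Using the independence of $\tau$, the inequality $d\le2A$ and (2), we obtain

$$\Pi_0\{\sigma(d+T)>x\}\lesssim\psi_3(cA/x). \tag{16}$$

The density of $\Pi$ with respect to $\Pi_0$ is $D/E_{\Pi_0}D$, where $D=\prod_jg_\sigma(\beta_j)/g_0(\beta_j)$. Let $\mathcal E=\{\sigma(d+T)\le1\}$. Lemma 1b has three consequences:

- On $\mathcal E$, $D\asymp1$ and $|D-1|\lesssim\sigma(d+T)$.
- If $\sigma\le1$, then $D\le C^d$.
- If $\sigma>1$, then $E_{\Pi_0}(D\mid\sigma)=E(L\mid\sigma)\big/\int L\prod_jg_0(\beta_j)\,d\beta\le C^d$, on writing $L$ as a function of $\gamma$.

Since $\{\sigma>1\}\subset\mathcal E^c$, (16) gives $E_{\Pi_0}(D;\mathcal E^c)\le C^d\psi_3(cA)$.

If $cA$ exceeds a small universal constant, Theorem 1b is trivial. Otherwise $\Pi_0(\mathcal E)\ge1/2$, so $E_{\Pi_0}D\gtrsim1$ and
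$$\Pi(S>x)\lesssim\Pi_0(\sigma T>x)+C^d\psi_3(cA).$$
Theorem 1b now follows from (16). The same estimates show that $E_{\Pi_0}|D-1|\to0$ when $K$ is fixed and $nc\to0$. In that case,

$$\sup_{\text{datasets}}\|\Pi-\Pi_0\|_{\mathrm{TV}}\to0. \tag{17}$$

Under the conditions of Corollary 1, $cA\to0$, $R\lesssim n/c$ and $C^d=c^{-o(1)}$. The posterior probability that some weight leaves the interval is at most
$$Cd\,\psi_3(nc^{1/\kappa-1})+C\psi_3(Ac^{1-\upsilon})+C^d\psi_3(cA),$$
which tends to zero. ∎

### A.4 Lemma for Theorem 2

For $\sigma\le1$, the formula $\gamma=Z/(\sigma^2+W^2)^{1/2}$ gives

$$P(\gamma\le x\mid\sigma)\gtrsim\psi_2(x),\qquad P(\gamma>t\mid\sigma)\gtrsim1/t\quad(1\le t\le1/\sigma). \tag{18}$$

The first bound uses $\gamma\le Z/W$. The second uses the event $\{W\le1/t,\ Z>\sqrt2\}$.

**Lemma 3.** *Let $\Gamma_m=\gamma_1+\dots+\gamma_m$.*

a. *$P(\Gamma_m>t\mid\sigma)\lesssim m/t$ for $t\ge Cm\log(2m)$.*

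b. *For $k\in\{1,4\}$ and $m>k$, $E(\Gamma_m^{-k}\mid\sigma)\lesssim m^{-k}$. If $\sigma\le m^{-1/2}$, then $E(\Gamma_m^{-k}\mid\sigma)\lesssim(m\log m)^{-k}$.*

*Proof.* Condition on $\sigma$ throughout.

a. By Lemma 1b, $\sum_j\min(\gamma_j,t)$ has mean at most $Cm\log(et)\le t/2$ and variance at most $Cmt$. It is at least $t$ when $\Gamma_m>t$. Apply Chebyshev's inequality.

b. For integers $1\le k\le8$ and $m>k$, the arithmetic-geometric mean inequality, Jensen's inequality and Lemma 1b give
$$E(\Gamma_m/m)^{-k}\le(E\gamma^{-k/m})^m\le(E\gamma^{-k/(k+1)})^{k+1}\le C.$$

Suppose $\sigma\le m^{-1/2}$. Then $\min(\gamma,\sqrt m)$ has mean $\mu\gtrsim\log m$ by (18), and second moment $\mu_2\lesssim\sqrt m$. Chernoff's method, with $e^{-x}\le1-x+x^2/2$ for $x\ge0$, yields
$$P(\Gamma_m\le m\mu/2)\le\exp\{-m\mu^2/(8\mu_2)\}\le e^{-a\sqrt m}.$$
For $m>2k$, apply the Cauchy–Schwarz inequality on this event, using the first bound with exponent $2k$. For $m\le2k$, the two claimed bounds are equivalent. ∎

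### A.5 Proof of Theorem 2

*Part a.* Fix any design. Averaged over the prior predictive law of the outcomes, the posterior equals the prior. Some dataset therefore has
$$\Pi(\alpha_1\le x)\ge P(\alpha_1\le x)\ge P(c\tau\lambda_1Z_1\le x)\gtrsim\psi_3(x/c).$$
This is the second assertion. With $x=c$, it also proves the first when $1/c$ is the largest of the three terms in $R$. Otherwise there are two cases.

*Case 1: $n/(cd)$ is the largest term, or $d\le5$.* Then $R\lesssim n/(cd)$ and $c\lesssim d^{-1/2}$. Put $n-2$ failures in category 1, and one success and one failure in category $k=\lceil d/2\rceil$. Let
$$\Gamma'=\sum_{j=2}^k\gamma_j,\qquad\Gamma''=\sum_{j>k}\gamma_j,\qquad\Gamma=\Gamma'+\Gamma'',\qquad\Gamma_*=\min(\Gamma',\Gamma'').$$
Each of $\Gamma'$ and $\Gamma''$ has at least $d/4$ terms, and $L=(1+\gamma_1/\Gamma)^{-(n-2)}\xi_k(1-\xi_k)$.

Consider the event
$$\sigma\le\min(c,d^{-1/2}),\qquad\gamma_1\le\ell/n,\qquad\Gamma',\Gamma''\in[a\ell,C\ell].$$
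Its prior probability is at least $a\psi_2(\ell/n)$, by (18), Lemma 3 and Markov's inequality (or Lemma 1b for a sum with one term). On this event, $L\gtrsim1$ and $\alpha_1\le c\ell/n\lesssim R^{-1}\log d$. It remains to show that $EL\lesssim\psi_2(\ell/n)$.

We have $\xi_k(1-\xi_k)\le p_1+\Gamma_*/\Gamma$ and $p_1(1-p_1)^{n-2}\lesssim1/n$. Since $n\ge4$,
$$(1+\gamma_1/\Gamma)^{-(n-2)}\le\min[1,\{4\Gamma/(n\gamma_1)\}^2].$$
By Lemma 1b, the mean of the right side over $\gamma_1$ is at most $C\int_0^1\psi_2\{4\Gamma/(n\sqrt s)\}ds\lesssim\psi_2(\Gamma/n)$. Concavity gives $(\Gamma_*/\Gamma)\psi_2(\Gamma/n)\le\psi_2(\Gamma_*/n)$. Lemma 3a and conditional independence give
$$E(\Gamma_*\mid\sigma)\lesssim\ell+\int_\ell^\infty(d/t)^2dt\lesssim\ell.$$
By Jensen's inequality, $EL\lesssim1/n+\psi_2(\ell/n)\lesssim\psi_2(\ell/n)$, as required.

*Case 2: $A$ is the largest term and $d\ge6$.* Then $cA\ge1$. Put $n$ successes in category 1. With $\Gamma=\sum_{j\ge2}\gamma_j$,
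$$L=(1+\Gamma/\gamma_1)^{-n}\le\min[1,\{4\gamma_1/(n\Gamma)\}^4].$$
Lemma 1b gives $E[\min\{1,(\gamma_1/y)^4\}\mid\sigma]\lesssim1/y$, and direct integration gives $E(\gamma_1^4\mid\sigma)\lesssim\bar\sigma^{-3}$. Let $A_\sigma=A$ if $\sigma\le d^{-1/2}$, and $A_\sigma=nd$ otherwise. By Lemma 3b,

$$E(L\mid\sigma)\lesssim A_\sigma^{-1}\quad(d\ge3),\qquad E(L\mid\sigma)\lesssim\bar\sigma^{-3}A_\sigma^{-4}\quad(d\ge6). \tag{19}$$

Use the first bound for $\sigma\le1/A$ and the second elsewhere. As $\pi_c\le1/c$,
$$EL\lesssim c^{-1}\{A^{-2}+d(nd)^{-4}\}\lesssim1/(cA^2).$$
By (18) and Lemma 3a, the event $\{\sigma\le1/A,\ \gamma_1\ge A,\ \gamma_2\le1,\ \Gamma\le C\ell\}$ has prior probability at least $a/(cA^2)$. On it, $L\gtrsim1$ and $\alpha_2\le1/A\le3/R$. This completes part a.

*Part b.* Use the dataset of Case 2. The first bound in (19) gives $EL\lesssim1/A+c\sqrt d/(nd)\lesssim1/A$. The event $\{c/2\le\sigma\le c,\ \gamma_1\ge A,\ \Gamma\le C\ell\}$ has prior probability at least $a/A$. On it, $L\gtrsim1$ and $\alpha_1\ge cA/2$.

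*Part c.* We may assume that $d$ is large. Let $f_\sigma$ be the density of $\log\alpha$ given $\sigma$, and $f_\infty$ the density of $\log Z$. The latter is continuous, vanishes at $\pm\infty$, and has its unique maximum at zero. We have
$$f_\sigma(u)=Ef_\infty\{u+\tfrac12\log(1+W^2/\sigma^2)\}.$$

For $\sigma\le1$, the arguments of $f_\infty$ on the events $\{W\le1\}$ and $\{W\ge3\}$ are separated by at least $\frac12\log(9/2)$. On one of these events the argument is therefore bounded away from zero. It follows that
$$\varphi_1:=\sup_{0<\sigma\le1}\sup_uf_\sigma(u)<f_\infty(0).$$
Fix $\varphi_2\in(\varphi_1,f_\infty(0))$. Since $f_\sigma\to f_\infty$ uniformly as $\sigma\to\infty$, there are universal $\eta>0$ and $\sigma_1>1$ such that $f_\sigma(u)\ge\varphi_2$ for $|u|\le2\eta$ and $\sigma\ge\sigma_1$.

Given $\sigma$, the density of $p$ with respect to $\mu(dp)=dp_1\cdots dp_K/\prod_{j\le d}p_j$ is $\int\prod_jf_\sigma(u+\log p_j)\,du$. For $\sigma\le1$, it is at most $\varphi_1^{d-1}$. For $\sigma\ge\sigma_1$, it is at least $2\eta\varphi_2^d$ on the set $\mathcal B=\{\max_j|\log(d\,p_j)|\le\eta\}$.

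Take $n_k=d^4$ and $m_k=kd^3$. The likelihood is proportional to
$$\bar L=\exp\Big\{-d^4\sum_k\mathrm{KL}(k/d,\xi_k)\Big\},$$
where KL is the Bernoulli Kullback–Leibler divergence. It satisfies

$$2(s-t)^2\le\mathrm{KL}(s,t)\le(s-t)^2/\{t(1-t)\}. \tag{20}$$

Outside $\mathcal B$, some $|\xi_k-k/d|$ is at least $a/d$, so $\bar L\le e^{-ad^2}$. The cube $\{\max_k|\xi_k-k/d|\le d^{-3}\}$ lies in $\mathcal B$, and $\bar L\gtrsim1$ on it. Hence $I=\int_{\mathcal B}\bar L\,d\mu\ge e^{-Cd\log d}$. Since $P(\sigma\ge\sigma_1)\gtrsim c$,
$$\Pi(\sigma\le1)\lesssim\frac{\varphi_1^{d-1}I+e^{-ad^2}}{c\,\varphi_2^dI}\lesssim\frac{e^{-ad}}c.$$
Finally, (14) gives $\Pi(S\le y,\,\sigma>1)\lesssim y$. ∎

### A.6 Proof of Theorem 3

By (17), we may work under $\Pi_0$. Let $P_0$ be the corresponding prior. Under it, $p$ has Lebesgue density $\int t^{d-1}\prod_jg_0(tp_j)\,dt\ge g_0(1)^d/d$.

Put $\delta=n^{-1/2}$. Restrict attention to datasets with $n_k\ge n\Pr(X=k)/2$ and $|m_k/n_k-\xi_{0k}|\le M_0\delta$ for all $k$. For large $M_0$ and $n$, these have probability arbitrarily close to one. In this proof, constants may depend on $M_0$, $K$ and the true distribution.

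Let $\bar L=\exp\{-\sum_kn_k\mathrm{KL}(m_k/n_k,\xi_k)\}$, which is proportional to $L$. Let
$$\mathcal Q(\Lambda)=\{p:|p_j-p_{0j}|\le\Lambda\delta\text{ for all }j\ne1\}.$$
By (20), for large $n$,

$$\bar L\lesssim e^{-an\|p-p_0\|^2}\ \text{ everywhere},\qquad\bar L\gtrsim1\ \text{ on }\mathcal Q(1). \tag{21}$$

*Step 1: the increments.* Suppose that $\Lambda\ge1$ and that $\Lambda\delta$ is below a small constant. On $\mathcal Q(\Lambda)$, we then have $g_0(tp_j)\asymp g_0(t)$ for $j\in\mathcal J$, uniformly in $t$. Integrating over the coordinates $p_j$ with $j\ne1$ gives, for $y_j\le\Lambda\delta$,
$$P_0\{\mathcal Q(\Lambda),\ p_j\le y_j\text{ for }j\in\mathcal Z\}\asymp(\Lambda\delta)^{r-1}\nu(y),$$
where
$$\nu(y)=\int_0^\infty t^{r-1}g_0(t)^r\prod_{j\in\mathcal Z}\psi_2(ty_j)\,dt.$$

Concavity gives $\nu(\Lambda y)\le\Lambda^z\nu(y)$, so $P_0\{\mathcal Q(\Lambda)\}\lesssim\Lambda^{d-1}P_0\{\mathcal Q(1)\}$. Outside a fixed neighborhood of $p_0$, we have $\bar L\lesssim e^{-an}$, while $P_0\{\mathcal Q(1)\}\gtrsim\delta^{d-1}$. Summing (21) over dyadic shells therefore yields

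$$\Pi_0\{\mathcal Q(\Lambda)^c\}\lesssim\sum_{i\ge0}(2^i\Lambda)^{d-1}e^{-a4^i\Lambda^2}+o(1). \tag{22}$$

The sum tends to zero as $\Lambda\to\infty$.

Next fix $j\in\mathcal Z$ and $\varepsilon<1$. Let $y^0=(\delta,\dots,\delta)$, and let $y^\varepsilon$ be the same vector with $j$th entry $\varepsilon\delta$. For $t\le1/(\sqrt\varepsilon\delta)$, we have $\psi_2(\varepsilon t\delta)\le\psi_2(\sqrt\varepsilon)\psi_2(t\delta)$. Larger values of $t$ contribute at most $C(\sqrt\varepsilon\delta)^r$ to $\nu(y^\varepsilon)$. The range $t\ge1/\delta$ shows that $\nu(y^0)\gtrsim\delta^r$. Hence
$$\Pi_0\{\mathcal Q(\Lambda),\,p_j\le\varepsilon\delta\}\lesssim\Lambda^{d-1}\frac{\nu(y^\varepsilon)}{\nu(y^0)}\lesssim\Lambda^{d-1}\{\psi_2(\sqrt\varepsilon)+\varepsilon^{r/2}\}.$$
Choose $\Lambda$ large in (22) and then $\varepsilon$ small. This proves the assertions about $p_j=\alpha_j/S$.

*Step 2: the total.* Put $h=\log\sqrt n$. By Step 1, it suffices to argue uniformly over those $p$ for which $\log p_j$ is bounded for $j\in\mathcal J$ and $\log p_j+h$ is bounded for $j\in\mathcal Z$. Constants may now depend on these bounds.

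Given $p$, the law of $\log T$ under $\Pi_0$ does not involve the data. Its density is proportional to
$$F(u)=\prod_jf(u+\log p_j),\qquad f(u)=e^ug_0(e^u).$$
Write $u_-=\max(-u,0)$. Since $f(u)\asymp e^{-|u|}(1+u_-)$,

$$F(u)\asymp e^{-r|u|-z|u-h|}(1+u_-)^r\{1+(u-h)_-\}^z. \tag{23}$$

If $z<r$, then $F(u)/F(0)\lesssim e^{-|u|}(1+|u|)^d$ for all $u$, and this ratio is bounded below on $[-1,1]$. Thus $\log T$ is tight. If $z>r$, the same two bounds hold for $F(h+u)/F(h)$, so $\log T-h$ is tight.

Now let $z=r$. We have $f(u)\sim\omega e^{-u}$ as $u\to\infty$ and $f(u)\sim\omega|u|e^u$ as $u\to-\infty$. Uniformly for $b$ in compact subsets of $(0,1)$,
$$F(bh)=\{1+o(1)\}\,\omega^d\,\frac{\prod_{j\in\mathcal Z}p_j}{\prod_{j\in\mathcal J}p_j}\,h^z(1-b)^z.$$
The ratio of products has order $e^{-zh}$. By (23), $F\lesssim e^{-zh}h^z$ on $[0,h]$, and the integral of $F$ outside $[0,h]$ is $O(e^{-zh}h^z)$. The total integral has order $e^{-zh}h^{z+1}$. Consequently $(\log T)/h$ converges to the law on $(0,1)$ with density proportional to $(1-b)^z$.

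Under $\Pi_0$, $S=c\tau T$ with $\tau$ standard half-Cauchy. Parts a–c follow. ∎

### A.7 Proof of Corollary 2

Let $B=0$ if $z<r$, let $B=1$ if $z>r$, and let $B\sim\mathrm{Beta}(1,z+1)$ if $z=r$. By Theorem 3, the posterior law of $\log(\alpha_j/c)/\log\sqrt n$ converges to that of $B-I(j\in\mathcal Z)$. On this scale the endpoints of the interval in (1) converge to $-\rho_-$ and $\rho_+$. This gives the table.

If $\rho_+=1$, take $z>r$ and $j\in\mathcal J$. If $\rho_-=1$, take $0<z<r$ and $j\in\mathcal Z$. In either case, $c\beta_j$ has the same posterior order as the relevant endpoint. Under $\Pi_0$, the remaining factor $\tau$ is independent of $\beta_j$ and has support $(0,\infty)$, so the probability in (1) cannot tend to one. The same choices give the limit zero when $\rho_+<1$ or $\rho_-<1$, respectively.

Thus (1) holds for all $K$, $j$ and interior curves exactly when $\rho_+>1$ and $\rho_->1$. These are the conditions $\upsilon<2/3$ and $\kappa<2/(2+\upsilon)$. ∎
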